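# Generic Identification of Leaders and Causal Order in Network AutoRegressive Models from Aggregated, Non-Synchronous and Noisy Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markets interact on a finer time scale than that of their closing prices, which are also recorded at different hours and with error. Each of these features creates spurious Granger causality. We determine which causal orders remain distinguishable when the latent returns follow a stable vector autoregression with unknown lag length and unknown nonsingular innovation covariance. Every market is recorded with an unknown delay and averaging window, plus stationary noise uncorrelated with the returns. A causal order is compatible with the recorded autocovariances if and only if one linear matrix equation has a solution with the corresponding zeros. For generic parameters, we classify the compatible orders completely by an explicit graph invariant, allowing feedback. The leaders are then the unique smallest compatible set exactly when at least three markets do not lead, and two graph conditions suffice to recover who reaches whom. The lags of the cross-market effects are not identified. For a fixed generic Gaussian network with at least three non-leaders, recorded once every $P$ ticks with uniformly short memory, the leaders can be recovered from about $P^2$ observations. This order is optimal up to logarithmic factors.

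**Keywords:** Network Analysis, Structure Detection, Granger Causality, Temporal Aggregation, Non-Synchronous Trading

**JEL classification:** C18, C32, C58

## 1 Introduction

Which markets lead the others is a central question in the study of financial networks. Trimborn, Chen and Chen (2020) address it with a Network AutoRegressive (NAR) model that is sparse in three layers: lags, groups and individual parameters. A leader is a market whose group, meaning its column of cross-market coefficients, is active. They apply the model to Bitcoin partly because it trades around the clock, whereas equity exchanges in different time zones are not open together. Their analysis also takes the autoregression to hold at the frequency at which prices are recorded.

Without these conveniences, the active columns of a fitted autoregression need not be leaders. Non-synchronous prices produce lead-lag correlations between markets that do not interact (Scholes and Williams, 1977; Lo and MacKinlay, 1990). Temporal aggregation distorts Granger causality (Sims, 1971; Breitung and Swanson, 2002). So do filtering and measurement error (Solo, 2016; Anderson, Deistler and Dufour, 2019). Daily international data suffer from all of these at once.

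Positive results are available when the observation mechanism is restricted. Anderson et al. (2016) prove generic identification from mixed-frequency data, without noise and with some components observed at the full frequency. Gong et al. (2017) and Tank, Fox and Shojaie (2019) identify first-order models from aggregated or subsampled data, using independent non-Gaussian shocks. Mlikota (2026) studies identification of the latent frequency, and Reiter (2026) studies causal effects under temporally incomplete observation.

We treat aggregation, non-synchronicity and noise together, using second moments only. The lag length, sampling period, closing times, innovation covariance and noise spectrum are all unknown. We require that every market is recorded, that the innovation covariance is nonsingular, and that the noise is stationary and uncorrelated with the latent returns. We characterize exactly which causal orders such data admit. For the three layers, this gives the following answers.

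- **Lags.** They are lost. The cross-market effects can be moved to any two consecutive lags without changing the recorded autocovariances.
- **Groups.** For any sparsity pattern and generic parameters, the leaders form the unique smallest compatible set if and only if at least three markets do not lead.
- **Individual effects.** For generic parameters, an explicit graph criterion decides whether the matrix of mean lags is the unique sparsest explanation of the data, up to a common delay. When it is, we recover which markets reach which others through chains of links.

These results differ from the positive results above in that they recover less than the full coefficient matrices, under a much broader observation model, and come with an exact converse.

Several ingredients have precedents. The invariance of long-run covariances underlies the Scholes–Williams correction. Our leader statistic sums partial group delays (Hannan and Thomson, 1973; Zhang and Foutz, 1989) around a triangle, in the way that the closure phase of Jennison (1958) cancels station errors in radio interferometry. Talukdar et al. (2020) use the phase of the inverse spectrum to learn network topology. Our identifying equation is an antisymmetric relative of the Lyapunov equation, whose graphical identifiability is studied by Dettling et al. (2023) and, for acyclic graphs with uncorrelated noise, by Améndola et al. (2025). One lemma concerns Euclidean representations of a graph, as in Sergeichuk (1998). To our knowledge, the identified set and its classification are new.

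Section 2 presents the model, the identification results and the estimators. Section 3 gives examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Network AutoRegressive Models Observed at the Close

Let $X_t\in\mathbb R^d$, $d\ge3$, be the log prices at tick $t$. The returns $Y_t=X_t-X_{t-1}$ are stationary and satisfy

$$Y_t=\sum_{k=1}^pA_kY_{t-k}+\epsilon_t,\tag{1}$$

where $\epsilon_t$ is white noise with positive definite covariance $\Sigma$. We assume that $\Phi(z)=I-\sum_kA_kz^k$ is invertible for $|z|\le1$, and call any such model a *network*. As in Trimborn, Chen and Chen (2020), this excludes exactly cointegrated prices.

One price per market is recorded every $P$ ticks:

$$Z_{i,n}=\sum_{u\in\mathbb Z}w_i(u)X_{i,nP-u}+\eta_{i,n},\qquad R_n=Z_n-Z_{n-1}.\tag{2}$$

The real weights $w_i(u)$ sum to one and decay geometrically. The noise $\eta_n$ is centered, stationary and uncorrelated with the process $Y$. Its autocovariances decay geometrically and are otherwise arbitrary, also across markets. We call $(P,w,\eta)$ a *scheme*. Neither the network nor the scheme is known.

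A point mass $w_i$ is a closing time, and a general $w_i$ describes an averaged or stale price. Random last-trade times are covered too. Suppose the delays $U_{i,n}$ are bounded, jointly stationary and independent of $Y$. Then $X_{i,nP-U_{i,n}}$ has the form (2), with $w_i$ the law of $U_{i,n}$.

There is a *link* $j\to i$ if $j\neq i$ and $A_{k;ij}\ne0$ for some $k$. A *leader* is a market with an outgoing link, and $S$ denotes the set of leaders. Market $j$ *reaches* $i$ if $j=i$ or a chain of links runs from $j$ to $i$.

An *order* is a reflexive and transitive set of pairs $(i,j)$, read as "$j$ reaches $i$". It may contain feedback. The order of the network is denoted by $G$. We write $G\vee G'$ for the smallest order containing $G$ and $G'$.

For a set of pairs $J$, let $\mathcal A(J)$ be the space of matrices whose off-diagonal entries vanish outside $J$. If $J$ is an order, $\mathcal A(J)$ is an algebra containing $I$, so it is also closed under inversion.

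### 2.1 The Identified Set

An order $G'$ is *compatible* if some network with order contained in $G'$, under some scheme, produces the autocovariances $\Gamma(h)=\mathrm E R_{n+h}R_n^\top$. For Gaussian data, these determine the law of $R$. A set $S'$ is a compatible leader set if the order $G_{S'}=\{(i,j):j\in S'\text{ or }i=j\}$ is compatible. Enlarging a compatible order keeps it compatible, so identification always refers to the smallest explanation.

Define the long-run covariance and the mean-lag matrix of the network by

$$\Omega=\Phi(1)^{-1}\Sigma\,\Phi(1)^{-\top},\qquad M=\Phi(1)^{-1}\sum_kkA_k\in\mathcal A(G).$$

From the recorded returns we form $\Omega_R=\sum_h\Gamma(h)$ and $\Lambda_R=\sum_hh\,\Gamma(h)$. Finally, put

$$T_\Omega(B)=B\Omega-\Omega B^\top,\qquad L_\Omega(J)=T_\Omega(\mathcal A(J)).$$

**Lemma 1** *Let $D$ be the diagonal matrix of mean delays $\sum_uu\,w_i(u)$, and let $M_R=(M+D)/P$. Then $\Omega_R=P\Omega$, and $B=M_R$ solves*

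$$B\,\Omega_R-\Omega_RB^\top=\Lambda_R.\tag{3}$$

Thus the scheme only rescales the mean-lag matrix and changes its diagonal. The next result shows that (3) contains all the second-order information about the order.

**Theorem 1** *Consider any network under any scheme.*

1. *An order $G'$ is compatible if and only if (3) has a solution in $\mathcal A(G')$.*
2. *If $G'$ is compatible, then for every $q\ge1$ the autocovariances $\Gamma$ are reproduced by a Gaussian network whose order is contained in $G'$ and whose links occur only at lags $q$ and $q+1$. This network is recorded with the original $P$ and $w$ and a different noise.*

In particular, knowing the closing times excludes no further order. This sharpness is relative to (2). More may be identifiable if the noise is known to be absent or to have a special form.

For leader sets the criterion is explicit. Let $\Theta=\Omega_R^{-1}$ and $K=\Theta\Lambda_R\Theta$.

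**Corollary 1** *A set $S'$ is a compatible leader set if and only if there are numbers $x_i$ such that*

$$K_{ij}=\Theta_{ij}(x_j-x_i)\qquad\text{for all }i,j\notin S'.\tag{4}$$

When $\Theta$ has no zero entry, we define the *partial delays* and their *triangle sums* by

$$\tau_{ij}=K_{ij}/\Theta_{ij},\qquad\chi_{ijk}=\tau_{ij}+\tau_{jk}+\tau_{ki}.\tag{5}$$

Closing times add differences of the form $x_j-x_i$ to the partial delays. They therefore cancel in every triangle sum.

### 2.2 Generic Identification

A *pattern* specifies $p$ and the entries $A_{k;ij}$ that may be nonzero. This covers every three-layer sparsity structure. A statement holds for *generic parameters* of a pattern if it holds outside a Lebesgue null set of stable coefficients and positive definite $\Sigma$. Our null sets do not depend on the scheme, and the competing networks are not required to be generic.

The classification uses two integers attached to an order $G$. Its *blocks* are the classes of markets that reach one another. Two markets are *unrelated* if neither reaches the other. Let $H(G)$ be the undirected graph on the blocks in which unrelated blocks are joined.

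For a block $a$, let $n_a$ be its size, let $u_a$ be the total size of its neighbors in $H(G)$, and let $\delta_a=\max(n_a-u_a,0)$. For a connected component $C$ of $H(G)$, let

$$\gamma_C=\begin{cases}0&\text{if $C$ has one block},\\ \min(n_a,n_b)&\text{if }C=\{a,b\},\\ 1&\text{if $C$ has at least three blocks}.\end{cases}$$

We define

$$\kappa(G)=\sum_a\binom{\delta_a+1}2+\sum_C\gamma_C,\qquad c(G)=\sum_{ab\in H(G)}n_an_b-\sum_a\binom{n_a+1}2+\kappa(G).\tag{6}$$

Both are sums over components. Substitution shows that a component with one or two blocks contributes zero to $c(G)$. Without feedback, $\kappa(G)$ is the number of components of $H(G)$, and $c(G)$ is its number of independent cycles.

**Theorem 2**

1. *For every order $G$ and almost every positive definite $\Omega$, the kernel of $T_\Omega$ on $\mathcal A(G)$ has dimension $\kappa(G)$. The space $L_\Omega(G)$ has codimension $c(G)$ among the antisymmetric matrices.*
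2. *For generic parameters of a pattern with order $G$, and under every scheme, an order $G'$ is compatible if and only if*
$$c(G\vee G')=c(G').$$

*Consequently, two patterns with orders $G$ and $G'$ generically admit the same compatible orders if and only if $c(G)=c(G')=c(G\vee G')$.*

Thus $c(G)$ counts the testable restrictions of an order, and equivalence can be decided from the graphs in polynomial time. This plays the role that the theorem of Verma and Pearl (1990) plays for Bayesian networks. We apply it first to the group layer.

**Theorem 3** *For generic parameters of any pattern, and under every scheme, $\Theta$ has no zero entry, and for distinct $i,j,k$,*

$$\chi_{ijk}=0\iff\text{none of }i,j,k\text{ is a leader}.$$

*The compatible leader sets are exactly the supersets of $S$ and the sets with at least $d-2$ elements. Hence $S$ is the unique smallest compatible leader set if and only if $|S|\le d-3$.*

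We turn to the whole order. Adding a multiple of $I$ to a solution of (3) gives another solution, which corresponds to delaying all markets equally. We say that $M_R$ is *identified* if, up to this ambiguity, it is the only solution of (3) with the fewest nonzero off-diagonal entries.

**Theorem 4** *Take generic parameters of a pattern with order $G$, and any scheme.*

1. *$M_R$ is identified if and only if $\kappa(G)=1$ and $c(G')<c(G)$ for every order $G'\supsetneq G$. In that case the off-diagonal support of $M_R$ is that of $G$, and $G$ is the unique compatible order with the fewest pairs.*
2. *$M_R$ is identified if both of the following hold:*
   - *(C1) $u_a\ge n_a+1$ for every block $a$;*
   - *(C2) every partition of the markets into two nonempty sets separates at least two unrelated pairs.*
3. *$M_R$ is not identified if $u_a<n_a$ for some block, or if some such partition separates no unrelated pair.*

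The sufficient conditions exceed the necessary ones by one unit each. They hold, for instance, if $|S|\le d-3$ and each leader fails to reach at least $|S|+1$ non-leaders. They also allow dense orders, such as the one in which $j$ reaches $i\neq j$ exactly when $i\ge j+3$. If no leader is linked to another leader, reaching is the same as being linked, and the theorem recovers the individual links.

### 2.3 Algorithm and Asymptotic Properties

Given $R_1,\dots,R_N$, let $\widehat\Gamma(h)=N^{-1}\sum_{n=1}^{N-h}R_{n+h}R_n^\top$ for $h\ge0$, and let $\widehat\Gamma(-h)=\widehat\Gamma(h)^\top$.

**Algorithm 1: Leader detection**

**Input:** $R_1,\dots,R_N$; window $m$; threshold $\lambda$.

1. Compute $\widehat\Omega=\sum_{|h|\le m}\widehat\Gamma(h)$ and $\widehat\Lambda=\sum_{|h|\le m}h\,\widehat\Gamma(h)$.
2. Compute $\widehat\chi_{ijk}$ from $(\widehat\Omega,\widehat\Lambda)$ as in (5).
3. Mark all members of every triple of distinct markets with $|\widehat\chi_{ijk}|\le\lambda$.

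**Output:** the set $\widehat S$ of unmarked markets.

The cost is $O(Nmd^2+d^3)$. To estimate the order, let $\widehat G$ be an order with the fewest pairs such that $\widehat\Lambda$ lies within Frobenius distance $\lambda\|\widehat\Omega\|_F$ of $L_{\widehat\Omega}(\widehat G)$. We make no claim that this second search is fast.

**Theorem 5** *Fix a network with generic parameters, and let the scheme depend on $N$. Assume that $R$ is Gaussian and that $\|\Gamma(h)\|\le C_0P\rho^{|h|}$ for constants $C_0$ and $0<\rho<1$. Choose $m<N$ and $\lambda$ such that*

$$\rho^m\le N^{-1/2},\qquad\lambda^{-1}m^{3/2}N^{-1/2}\to0,\qquad P\lambda\to0.$$

1. *If $|S|\le d-3$, then $\Pr(\widehat S=S)\to1$.*
2. *If $M_R$ is identified, then $\Pr(\widehat G=G)\to1$.*

*Conversely, fix any Gaussian network, record it synchronously and without noise, and let $N/P^2$ remain bounded. Then no test distinguishes it from the network with no links and innovation covariance $\Omega$ with both error probabilities tending to zero.*

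Admissible $m$ and $\lambda$ exist whenever $N/(P^2\log^3N)\to\infty$. The cost of coarse recording is therefore quadratic in $P$, up to logarithms. The choice $m=\lceil\log^2N\rceil$, $\lambda=N^{-1/2}\log^4N$ uses no unknown quantity and works if $P=o(\sqrt N/\log^4N)$.

## 3 Examples

### 3.1 A Single Leader

Let $p=1$ and $A_1=be_1^\top$ with $b_1=0$, so that market $k$ responds to market 1 with coefficient $b_k$. Choose $\Sigma$ so that $\Omega=I+\mathbf 1\mathbf 1^\top$. Then $M=A_1$ and $\Omega^{-1}=I-\mathbf 1\mathbf 1^\top/(d+1)$. Under every scheme,

$$\chi_{1kl}=\frac{(d+1)(b_k-b_l)}P\qquad(k,l\ne1),$$

and all triangle sums that avoid market 1 vanish. For $d\ge4$, distinct responses $b_k$ reveal the leader. Equal responses cannot be told apart from a later closing time of market 1.

Genericity of $\Sigma$ matters as well. Suppose $\Sigma$ is diagonal and there is a single leader $j$. Then $\Theta_{ik}=K_{ik}=0$ for distinct non-leaders $i,k$. If $\Theta_{ij}\ne0$ for all $i$, equation (4) can be solved with $S'=\emptyset$, so the leader is undetectable. Here it is the contemporaneous correlation of the innovations that makes detection possible.

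### 3.2 Small Networks

Table 1 evaluates the generic criteria. The last row shows that (C1) is not necessary, and that parsimony in leaders and parsimony in pairs are different requirements.

Table 1: Generic identification in small networks.

| $d$ | Links | $\kappa$ | $c$ | $S$ is the unique smallest set | $M_R$ is identified |
|---|---|---|---|---|---|
| 3 | $1\to2$ | 1 | 0 | no | no |
| 4 | $1\to2$ | 1 | 2 | yes | yes |
| 4 | $1\to2,\ 1\to3,\ 1\to4$ | 2 | 1 | yes | no |
| 4 | $1\to2,\ 3\to4$ | 1 | 1 | no | yes |
| 4 | $1\to2,\ 2\to1$ | 1 | 1 | no | yes |

## 4 Conclusion

Under model (1)–(2), aggregation, non-synchronous closing and noise reduce the second-order information about the causal order to one linear equation. We classified its generic consequences for all networks, including those with feedback. Generically, the leaders survive whenever three markets do not lead, and the whole order survives under explicit graph conditions. The lags do not survive. Our estimation theory keeps $d$ fixed. Growing dimension, unrecorded leaders and cointegrated prices are not covered.

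## References

Améndola, C., Boege, T., Hollering, B., and Misra, P. (2025). "Structural Identifiability of Graphical Continuous Lyapunov Models". arXiv:2510.04985.

Anderson, B. D. O., Deistler, M., and Dufour, J.-M. (2019). "On the Sensitivity of Granger Causality to Errors-in-Variables, Linear Transformations and Subsampling". *Journal of Time Series Analysis* 40.

Anderson, B. D. O., Deistler, M., Felsenstein, E., Funovits, B., Koelbl, L., and Zamani, M. (2016). "Multivariate AR Systems and Mixed Frequency Data: G-Identifiability and Estimation". *Econometric Theory* 32.

Breitung, J. and Swanson, N. R. (2002). "Temporal Aggregation and Spurious Instantaneous Causality in Multiple Time Series Models". *Journal of Time Series Analysis* 23.

Dettling, P., Homs, R., Améndola, C., Drton, M., and Hansen, N. R. (2023). "Identifiability in Continuous Lyapunov Models". *SIAM Journal on Matrix Analysis and Applications* 44.

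Gong, M., Zhang, K., Schölkopf, B., Glymour, C., and Tao, D. (2017). "Causal Discovery from Temporally Aggregated Time Series". *Uncertainty in Artificial Intelligence*.

Hannan, E. J. and Thomson, P. J. (1973). "Estimating Group Delay". *Biometrika* 60.

Jennison, R. C. (1958). "A Phase Sensitive Interferometer Technique for the Measurement of the Fourier Transforms of Spatial Brightness Distributions of Small Angular Extent". *Monthly Notices of the Royal Astronomical Society* 118.

Lo, A. W. and MacKinlay, A. C. (1990). "An Econometric Analysis of Nonsynchronous Trading". *Journal of Econometrics* 45.

Mlikota, M. (2026). "Identifying the Latent Frequency of Autoregressive Dynamics". arXiv:2608.13224.

Reiter, N.-D. (2026). "P-Stationary Structural Equation Modeling: Causal Effect Identification under Temporally Incomplete Observations". arXiv:2611.02252.

Scholes, M. and Williams, J. (1977). "Estimating Betas from Nonsynchronous Data". *Journal of Financial Economics* 5.

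Sergeichuk, V. V. (1998). "Unitary and Euclidean Representations of a Quiver". *Linear Algebra and its Applications* 278.

Sims, C. A. (1971). "Discrete Approximations to Continuous Time Distributed Lags in Econometrics". *Econometrica* 39.

Solo, V. (2016). "State-Space Analysis of Granger-Geweke Causality Measures with Application to fMRI". *Neural Computation* 28.

Talukdar, S., Deka, D., Doddi, H., Materassi, D., Chertkov, M., and Salapaka, M. V. (2020). "Physics Informed Topology Learning in Networks of Linear Dynamical Systems". *Automatica* 112.

Tank, A., Fox, E. B., and Shojaie, A. (2019). "Identifiability and Estimation of Structural Vector Autoregressive Models for Subsampled and Mixed-Frequency Time Series". *Biometrika* 106.

Trimborn, S., Chen, Y., and Chen, R.-B. (2020). "TriSNAR: A Three-Layer Sparse Estimator for Large-Scale Network AutoRegressive Models". NUS RMI Working Paper 2020-01.

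Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Verma, T. and Pearl, J. (1990). "Equivalence and Synthesis of Causal Models". *Uncertainty in Artificial Intelligence*.

Zhang, N. F. and Foutz, R. V. (1989). "Estimating Partial Group Delay". *Biometrika* 76.

## I Proof Appendix

For a stationary process $V$, write $g_V(z)=\sum_h\Gamma_V(h)z^h$. All generating functions below are analytic near the unit circle. We write $E_{ij}$ for the matrix units.

### I.1 Proof of Lemma 1

Let $\Psi=\Phi^{-1}$, so that $g_Y(z)=\Psi(z)\Sigma\Psi(1/z)^\top$. Since $\Psi'(1)=M\Psi(1)$,

$$g_Y(1)=\Omega,\qquad g_Y'(1)=T_\Omega(M).\tag{7}$$

Let $w(z)$ be the diagonal matrix with entries $\sum_uw_i(u)z^u$, and let $s(z)=1+z+\dots+z^{P-1}$. Then $R_n=V_{nP}+\eta_n-\eta_{n-1}$, where $V$ is obtained from $Y$ by the filter $s(z)w(z)$. Hence

$$g_V(z)=s(z)s(1/z)\,w(z)g_Y(z)w(1/z),$$

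$$g_R(z^P)=\frac1P\sum_{\zeta^P=1}g_V(\zeta z)+(1-z^P)(1-z^{-P})g_\eta(z^P).$$

The last term vanishes to second order at $z=1$. So do the terms with $\zeta\ne1$, because $s(\zeta)=s(1/\zeta)=0$.

At $z=1$, the factor $s(z)s(1/z)$ has value $P^2$ and derivative zero. Also $w(1)=I$ and $w'(1)=D$. Evaluating and differentiating at $z=1$ gives $\Omega_R=P\Omega$ and $P\Lambda_R=P\,T_\Omega(M+D)$. Therefore $\Lambda_R=T_\Omega(M+D)=T_{\Omega_R}(M_R)$. ∎

### I.2 Proof of Theorem 1 and Corollary 1

If $G'$ is compatible, Lemma 1 applied to the competing network gives a solution of (3) in $\mathcal A(G')$.

Conversely, let $B\in\mathcal A(G')$ solve (3), and fix $q\ge1$. Put $M_0=PB-D+\beta I$, with $\beta$ so large that all eigenvalues of $M_0$ have positive real part. Then $M_0\in\mathcal A(G')$ and $T_\Omega(M_0)=T_\Omega(M)$. Define

$$\Phi_0(z)=I+(1-z^q)M_0/q,\qquad g_0(z)=\Phi_0(z)^{-1}\Omega\,\Phi_0(1/z)^{-\top}.$$

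The matrix $\Phi_0(z)$ is invertible for $|z|\le1$. Indeed, singularity would require $1-z^q=-q/\mu$ for an eigenvalue $\mu$ of $M_0$. The left side has nonnegative real part, while the right side has negative real part.

We have $g_0(1)=\Omega$ and $g_0'(1)=T_\Omega(M_0)$. By (7), $g_Y-g_0$ has a double zero at $z=1$. Thus there are constants $C_1,c_1>0$ such that, on the unit circle,

$$\|g_Y-g_0\|\le C_1|1-z|^2,\qquad g_Y\succeq c_1I.$$

Choose $\alpha>0$ with $\alpha(1+\alpha)c_1\ge C_1$, and set

$$\widetilde g(z)=\frac{g_0(z)}{(1+\alpha-\alpha z)(1+\alpha-\alpha/z)}.$$

On the circle the denominator equals $1+\alpha(1+\alpha)|1-z|^2$. Hence $g_Y-\widetilde g$ is positive semidefinite there, and it has a double zero at $z=1$. It follows that

$$g_\xi(z)=\frac{g_Y(z)-\widetilde g(z)}{(1-z)(1-1/z)}$$

is real rational, has no pole on the circle, and is Hermitian positive semidefinite there. It is therefore the generating function of a stationary Gaussian process $\xi$ with geometrically decaying autocovariances.

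The function $\widetilde g$ is the generating function of the Gaussian network $\widetilde Y$ with

$$\widetilde\Phi(z)=\Big(1-\frac{\alpha z}{1+\alpha}\Big)\big(I-(qI+M_0)^{-1}M_0z^q\big),\qquad\widetilde\Sigma=\frac{\Phi_0(0)^{-1}\Omega\,\Phi_0(0)^{-\top}}{(1+\alpha)^2}.$$

Its coefficients lie in the algebra $\mathcal A(G')$, and its links occur only at lags $q$ and $q+1$.

Take $\widetilde Y$, $\xi$ and a Gaussian process $\eta$ with the original noise autocovariances to be independent. Then $\widetilde Y_t+\xi_t-\xi_{t-1}$ has the autocovariances of $Y$. Recording $\widetilde Y$ with the same $P$ and $w$, and with noise $\eta_{i,n}+\sum_uw_i(u)\xi_{i,nP-u}$, therefore reproduces $\Gamma$. This proves the theorem.

For the corollary, note that (3) is equivalent to $K=\Theta B-B^\top\Theta$. If $B\in\mathcal A(G_{S'})$, this gives (4) with $x_i=B_{ii}$.

Conversely, suppose (4) holds. Extend $x$ by zeros and let $D_x=\operatorname{diag}(x)$. The antisymmetric matrix $K-(\Theta D_x-D_x\Theta)$ vanishes at all pairs $i,j\notin S'$. It can thus be written as $F-F^\top$, with $F$ supported on the columns in $S'$. Then $B=D_x+\Omega_RF$ lies in $\mathcal A(G_{S'})$ and solves (3). ∎

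### I.3 Proof of Theorem 2

Call a positive definite $\Omega$ *regular* if two conditions hold. First, neither $\Omega$ nor $\Omega^{-1}$ has a zero entry. Second, for every set of pairs $J$, $\dim L_\Omega(J)$ attains its maximum over all symmetric matrices $\Omega$. These conditions require finitely many nonzero polynomials not to vanish, so the regular matrices form an open set of full measure.

The inclusion $L_\Omega(J)\subset L_\Omega(J')$ is equivalent to $\dim L_\Omega(J\cup J')=\dim L_\Omega(J')$. It therefore holds for all regular $\Omega$ or for none. In the first case we write $J\preceq J'$.

We use repeatedly the identity

$$g\,T_\Omega(B)\,g^\top=T_{g\Omega g^\top}(gBg^{-1})\qquad(g\text{ invertible}).\tag{8}$$

Fix an order $G$. Let $\mathcal W$ be the space of symmetric matrices supported on the unrelated pairs. For $W\in\mathcal W$, let $\mathcal C(W)$ be the space of symmetric block-diagonal matrices $Q$ with $QW=WQ$.

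**Lemma 2** *We have $\dim\mathcal C(W)\ge\kappa(G)$ for all $W\in\mathcal W$, with equality for almost every $W$.*

*Proof.* The nullity of a linear system can only increase in a limit, so it suffices to prove the equality. Let the free entries of $W$ be independent standard normal. The following statements hold almost surely.

The equations are $Q_aW_{ab}=W_{ab}Q_b$ for the edges $ab$ of $H(G)$. Let $V_a$ be the sum of the column spaces of the matrices $W_{ab}$ over the neighbors $b$ of $a$. It has dimension $n_a-\delta_a$. It is invariant under $Q_a$, and by symmetry so is $V_a^\perp$. The restriction of $Q_a$ to $V_a^\perp$ enters no equation, and contributes $\binom{\delta_a+1}2$ free parameters.

Next, $Q_a$ commutes with $W_{ab}W_{ab}^\top$, whose nonzero eigenvalues are simple. Hence each left singular vector of $W_{ab}$ with nonzero singular value is an eigenvector of $Q_a$. The matching right singular vector is an eigenvector of $Q_b$ with the same eigenvalue. These vectors span the spaces $V_a$.

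In a component $\{a,b\}$, the resulting $\min(n_a,n_b)$ eigenvalues are free. Now suppose two edges $ab$ and $ae$ meet at $a$. By independence and rotation invariance, none of these left singular vectors of $W_{ab}$ is orthogonal to one of $W_{ae}$. Since $Q_a$ is symmetric, all eigenvalues attached to the two edges coincide. A component with at least three blocks thus has one common eigenvalue, which is free. Adding the contributions gives $\kappa(G)$. ∎

**Proof of part 1.** Let $k$ be the nullity of $T_\Omega$ on $\mathcal A(G)$ at regular $\Omega$. This is the minimum nullity over symmetric $\Omega$.

*Upper bound.* Take $W$ with $\dim\mathcal C(W)=\kappa(G)$. For each $\varepsilon>0$, choose $k$ orthonormal elements of the kernel at $I+\varepsilon W$. Pass to a subsequence along which they converge as $\varepsilon\to0$. Each element $B_\varepsilon\to Q$ satisfies

$$B_\varepsilon-B_\varepsilon^\top+\varepsilon(B_\varepsilon W-WB_\varepsilon^\top)=0.$$

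Thus $Q$ is symmetric and lies in $\mathcal A(G)$, so it is block-diagonal.

At an unrelated pair, $B_\varepsilon-B_\varepsilon^\top$ vanishes. Dividing by $\varepsilon$ shows that $QW-WQ$ vanishes at that pair. It vanishes at all other pairs because $Q$ is block-diagonal. The $k$ orthonormal limits lie in $\mathcal C(W)$, so $k\le\kappa(G)$.

*Lower bound.* Consider the map $(g,W)\mapsto g(I+W)g^\top$ on $\mathcal A(G)\times\mathcal W$. Its differential at $(I,0)$ is $(B,W)\mapsto B+B^\top+W$, which is onto the symmetric matrices. So some regular $\Omega$ equals $g(I+W)g^\top$ with $g\in\mathcal A(G)$ invertible.

By (8), conjugation by $g$ identifies the kernels at $I+W$ and at $\Omega$. The first contains $\mathcal C(W)$, so $k\ge\kappa(G)$.

Finally, counting pairs gives

$$\dim\mathcal A(G)=\binom d2+\sum_a\binom{n_a+1}2-\sum_{ab\in H(G)}n_an_b.$$

The codimension of $L_\Omega(G)$ is $\binom d2-\dim\mathcal A(G)+\kappa(G)=c(G)$. ∎

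**Lemma 3** *For every order $G$, the set $\overline G=\{(i,j):\{(i,j)\}\preceq G\}$ is an order, and $c(\overline G)=c(G)$.*

*Proof.* Let $F$ be maximal among the orders with $G\subset F\subset\overline G$. Then $L_\Omega(F)=L_\Omega(G)$ for regular $\Omega$. Define the linear space

$$\mathcal N=\{B:T_\Omega(B)\in L_\Omega(F)\text{ for almost every }\Omega\}.$$

We have $E_{ij}\in\mathcal N$ exactly when $(i,j)\in\overline G$. By (8), $\mathcal N$ is invariant under conjugation by invertible elements of $\mathcal A(F)$. Differentiating along $e^{tB'}$ shows that $B'B-BB'\in\mathcal N$ for $B'\in\mathcal A(F)$ and $B\in\mathcal N$.

Suppose $(i,j)\in\overline G\setminus F$. The order generated by $F$ and $(i,j)$ consists of $F$ and the pairs $(k,l)$ with $(k,i),(j,l)\in F$. Take such a pair outside $F$. Then $k\ne j$ and $k\ne l$, so

$$E_{kj}=E_{ki}E_{ij}-E_{ij}E_{ki}\in\mathcal N,\qquad E_{kl}=E_{kj}E_{jl}-E_{jl}E_{kj}\in\mathcal N.$$

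The generated order thus lies in $\overline G$, contradicting maximality. Hence $F=\overline G$. ∎

**Lemma 4** *For generic parameters of a pattern with order $G$, the matrix $\Omega$ is regular, and $M_{ij}\ne0$ for all off-diagonal $(i,j)\in G$. Moreover, under every scheme and for every $J$, equation (3) has a solution in $\mathcal A(J)$ if and only if $G\preceq J$.*

*Proof.* For fixed coefficients $A$, the map $\Sigma\mapsto\Omega$ is a linear bijection of the positive definite cone. We may therefore use $(A,\Omega)$ as parameters. The matrix $M$ is a rational function of $A$ alone.

If all permitted coefficients are small and positive, then

$$M=\sum_{r\ge0}\Big(\sum_kA_k\Big)^r\sum_kkA_k$$

is positive at every off-diagonal $(i,j)\in G$. So these entries are nonzero rational functions of $A$.

They are also linearly independent. Conjugating all $A_k$ by $\operatorname{diag}(t_1,\dots,t_d)$ preserves the pattern and stability, and multiplies $M_{ij}$ by $t_i/t_j$. These monomials are distinct for distinct off-diagonal pairs.

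By Lemma 1, equation (3) is solvable in $\mathcal A(J)$ exactly when $T_\Omega(M)\in L_\Omega(J)$. This holds if $G\preceq J$.

Otherwise, fix a regular $\Omega$. The set $\{B\in\mathcal A(G):T_\Omega(B)\in L_\Omega(J)\}$ is a proper subspace of $\mathcal A(G)$ that contains the diagonal matrices. It is annihilated by a nontrivial linear combination of the off-diagonal entries in $G$. Evaluated at $M$, this combination is a nonzero rational function of $A$, so it vanishes only on a null set. Fubini's theorem and a union over the finitely many $J$ finish the proof. ∎

**Proof of part 2.** By Theorem 1 and Lemma 4, $G'$ is compatible if and only if $G\preceq G'$, that is, $G\subset\overline{G'}$. By Lemma 3, this is equivalent to $G\vee G'\subset\overline{G'}$. By part 1, that is equivalent to $c(G\vee G')=c(G')$.

For the last assertion, the relation $\preceq$ is transitive. Hence $G$ and $G'$ admit the same compatible orders exactly when $G\preceq G'$ and $G'\preceq G$. ∎

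### I.4 Proof of Theorem 3

Since $\Omega$ is regular, $\Theta$ has no zero entry. Let $S'$ be the complement of $\{i,j,k\}$. By Corollary 1, $S'$ is compatible if and only if $\chi_{ijk}=0$.

If none of the three markets leads, then $G\subset G_{S'}$, so $S'$ is compatible.

Suppose one of them leads. The graph $H(G_{S'})$ consists of a triangle of singletons and at most one isolated block, so $c(G_{S'})=1$. In $G\vee G_{S'}$, the leader in question reaches another member of the triple, either directly or through $S'$. At most two unrelated pairs of markets remain.

Each component of $H(G\vee G_{S'})$ therefore has at most two blocks or is a path of three singletons. All of these contribute zero to $c$. Thus $c(G\vee G_{S'})=0$, and Theorem 2 gives $\chi_{ijk}\ne0$.

Supersets of $S$ are compatible. Sets that omit at most two markets are compatible by (4). Any other set omits a triple containing a leader, and is incompatible. If $|S|\le d-3$, the set $S$ is thus the unique smallest one. Otherwise, all $\binom d2\ge3$ sets of size $d-2$ are smallest. ∎

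### I.5 Proof of Theorem 4

**Part 1.** By Theorem 2 and Lemma 3, the stated condition says that $\kappa(G)=1$ and $\overline G=G$. Assume it holds. Let $\nu$ be the number of off-diagonal pairs in $G$. By Lemma 4, these pairs form the off-diagonal support of $M_R$.

Let $B$ solve (3), with off-diagonal support $J$ and $|J|\le\nu$. Lemma 4 gives $L_\Omega(G)\subset L_\Omega(J)$. The first space has dimension $\nu+d-1$. The second has dimension at most $|J|+d-1$, because $T_\Omega(I)=0$. The spaces are therefore equal, and $J\subset\overline G=G$.

Now $B-M_R$ lies in the kernel of $T_\Omega$ on $\mathcal A(G)$, which consists of the multiples of $I$. So $M_R$ is identified. By Theorem 1, $G$ is then the unique compatible order with the fewest pairs.

Suppose the condition fails. We find a matrix $B$ with $T_\Omega(B)=0$ that has a nonzero off-diagonal entry in $G$ and at most one nonzero entry outside $G$.

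- If $\kappa(G)\ge2$, take a non-scalar kernel element in $\mathcal A(G)$. It is not diagonal, since $\Omega$ has no zero entry.
- If $(i,j)\in\overline G\setminus G$, take $B=E_{ij}-B_0$, where $B_0\in\mathcal A(G)$ and $T_\Omega(B_0)=T_\Omega(E_{ij})$. The matrix $B_0$ is not diagonal. Indeed, for $d\ge3$, adding one link to the order without links lowers $c$ by one.

Subtract from $M_R$ a multiple of $B$ that cancels an off-diagonal entry in $G$. The result solves (3), is at least as sparse, and differs from $M_R$ off the diagonal. Hence $M_R$ is not identified.

**Part 3.** Each component of $H(G)$ contributes at least one to $\kappa(G)$. A partition that separates no unrelated pair yields a disconnected $H(G)$, unless some block is split. If a block is split, any market unrelated to that block would create a separated pair, so the block is isolated and has size at least two. In either case $\kappa(G)\ge2$.

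If $u_a<n_a$, then $\delta_a\ge1$. Formula (6) then gives $\kappa(G)\ge2$, whether or not there are other blocks. Part 1 applies.

**Part 2.** By (C2), $H(G)$ is connected. By (C1), all $\delta_a$ vanish and there are at least three blocks. Hence $\kappa(G)=1$. It remains to prove that $\overline G=G$.

Suppose not. Let $\operatorname{de}(i)$ be the set of markets reached by $i$ in $G$, and let $\operatorname{an}(j)$ be the set of markets that reach $j$. Choose $(i,j)\in\overline G\setminus G$ minimizing $|\operatorname{de}(i)|+|\operatorname{an}(j)|$. Let $a$ and $b$ be the blocks of $i$ and $j$.

The order generated by $G$ and $(i,j)$ is $G^+=G\cup(\operatorname{de}(i)\times\operatorname{an}(j))$, and it lies in $\overline G$. By minimality, its new pairs are exactly those of $a\times b$. The dimension of $\mathcal A$ increases by $n_an_b$, while $L_\Omega$ does not change. Therefore

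$$\kappa(G^+)=1+n_an_b.\tag{9}$$

We contradict (9) by showing that $\kappa(G^+)\le n_an_b$. Put $r=\min(n_a,n_b)$.

*Case 1: $a$ and $b$ are unrelated in $G$.* Then $H(G^+)$ is $H(G)$ without the edge $ab$. Only $\delta_a$ and $\delta_b$ can become positive.

By (C1), the new value satisfies $\delta_a\le n_b-1$. Unless $a$ becomes isolated, also $\delta_a\le n_a-1$, and so $\delta_a\le r-1$. The symmetric bounds hold for $b$. If the graph stays connected, then

$$\kappa(G^+)\le1+2\binom r2\le r^2\le n_an_b.$$

If it splits into two components, (C2) gives $n_an_b\ge2$. We show that the component of $a$ contributes at most $n_an_b/2$ to $\kappa(G^+)$. The same then holds for $b$.

- If $a$ is isolated, then $n_a=\delta_a\le n_b-1$. The contribution is $\binom{n_a+1}2\le n_an_b/2$.
- If the component is $\{a,e\}$, then (C1) at $e$ gives $n_e<n_a$. So $\delta_a=n_a-n_e$ lies in $[1,r-1]$. The contribution is
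$$\binom{\delta_a+1}2+n_e=n_a+\binom{\delta_a}2\le n_a+\frac{n_a(n_b-2)}2=\frac{n_an_b}2.$$
- If the component has at least three blocks, the contribution is at most $1+\binom r2$. This equals $1\le n_an_b/2$ for $r=1$, and is at most $r^2/2$ for $r\ge2$.

*Case 2: $i$ reaches $j$ in $G$.* Then $a$ and $b$ merge into one block, and the unrelated pairs of markets do not change. In particular, $a$ and $b$ had the same neighbors, of total size $u>\max(n_a,n_b)$.

The graph stays connected. Only the merged block can have a positive $\delta$, and $\delta=\max(n_a+n_b-u,0)\le r-1$. If at least three blocks remain, then $\kappa(G^+)\le1+\binom r2\le n_an_b$.

Otherwise exactly one other block remains. It has size $u$, and (C1) at that block gives $u<n_a+n_b$. Thus $1\le\delta\le r-1$, so $r\ge2$, and

$$\kappa(G^+)=\binom{\delta+1}2+u=n_a+n_b+\binom\delta2\le n_a+n_b+r(r-2)\le n_an_b.$$

The last step uses $n_an_b-n_a-n_b=(n_a-1)(n_b-1)-1\ge r(r-2)$.

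Both cases contradict (9). ∎

### I.6 Proof of Theorem 5

Put $r_N=m^{3/2}N^{-1/2}$. The assumptions imply $r_N\to0$.

Let $x$ stack $R_1,\dots,R_N$. Its covariance matrix $V$ satisfies $\|V\|\le\sum_h\|\Gamma(h)\|=O(P)$. Each entry of $\widehat\Omega$ or $\widehat\Lambda$ is a quadratic form $x^\top Fx$ with $F$ symmetric and $\|F\|_F^2=O(m^3/N)$. By Gaussianity, its variance is at most $2\|V\|^2\|F\|_F^2=O(P^2r_N^2)$.

Since $\mathrm E\widehat\Gamma(h)=(1-|h|/N)\Gamma(h)$, the bias is $O(P(m\rho^m+N^{-1}))=O(Pr_N)$. Hence

$$\widehat\Omega/P=\Omega+O_p(r_N),\qquad\widehat\Lambda/P=\Lambda_R/P+O_p(r_N),\tag{10}$$

and $\Lambda_R/P$ is bounded.

The sum $\chi_{ijk}$ is unchanged when $\Omega_R$ and $\Lambda_R$ are multiplied by a common scalar. It is linear in $\Lambda_R$ and smooth in $\Omega$ near the regular matrix $\Omega$. Thus (10) gives $\widehat\chi_{ijk}=\chi_{ijk}+O_p(r_N)$.

By Lemma 1 and the cancellation of $D$, we have $\chi_{ijk}=\chi^0_{ijk}/P$, where $\chi^0_{ijk}$ depends only on the network. Because $r_N=o(\lambda)$ and $\lambda=o(1/P)$, with probability tending to one the algorithm marks exactly the triples with $\chi^0_{ijk}=0$. Theorem 3 proves part 1.

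For part 2, the map $T_\Omega$ has constant rank on $\mathcal A(G')$ over the regular set. The orthogonal projection onto $L_\Omega(G')$ is therefore smooth in $\Omega$ there. By (10) and Lemma 1,

$$\frac{\operatorname{dist}(\widehat\Lambda,L_{\widehat\Omega}(G'))}{\|\widehat\Omega\|_F}=\frac1P\,\frac{\operatorname{dist}(T_\Omega(M),L_\Omega(G'))}{\|\Omega\|_F}+O_p(r_N).$$

With probability tending to one, the accepted orders are exactly the compatible ones. Theorem 4 gives $\widehat G=G$.

For the converse, $R_n$ is a sum of $P$ consecutive returns, so

$$\Gamma(n)=\sum_h(P-|h-nP|)_+\,\Gamma_Y(h).$$

For each $h$, these weights sum to $P$ over $n$, and the weight at $n=0$ is at least $P-|h|$. Consequently,

$$\|\Gamma(0)-P\Omega\|+\sum_{n\ne0}\|\Gamma(n)\|\le2\sum_h|h|\,\|\Gamma_Y(h)\|,$$

and the right side does not depend on $P$.

The network without links gives the covariance $V_0=I_N\otimes P\Omega$. Hence every eigenvalue $y$ of $V_0^{-1/2}VV_0^{-1/2}-I$ satisfies $|y|\le C_2/P$ for a constant $C_2$. Since $N/P^2$ is bounded, $P\to\infty$, and eventually $|y|\le1/2$. The Kullback–Leibler divergence between the two laws then satisfies

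$$\mathrm{KL}=\frac12\sum_y\{y-\log(1+y)\}\le\frac{NdC_2^2}{2P^2}=O(1).$$

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two error probabilities of any test sum to at least $\tfrac12e^{-\mathrm{KL}}$. This is bounded away from zero. ∎
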